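\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newcommand{\E}{\mathbf{E}}
\newcommand{\one}{\mathbf{1}}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{Imputation Bias from Isolated Nodes:\\ General Interference and Sharp Thresholds for Degree Controls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Setting the fraction of treated neighbors to zero for isolated nodes biases spillover regressions. Kim (2024) derived the bias of the population coefficient under three shape restrictions on spillovers. For Bernoulli experiments, this paper removes all three, allows any imputed fraction and pre-treatment controls, and proves a finite-sample decomposition of the OLS estimator itself. On sparse networks with boundedly many controls, this gives necessary and sufficient conditions for consistency over all outcomes whose second moments and sums of mean squared treatment effects are bounded. We also determine when controlling for degree repairs zero imputation. If degrees are independent draws with probabilities proportional to $(1+g)^{-\tau}$, $\tau>2$, a polynomial in degree restores consistency if and only if its order grows faster than $N^{1/(2\tau-1)}$, where $N$ is the sample size.
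\end{abstract}

\section{Introduction}
An experiment is run on $N$ units joined by an undirected network $G$, which has no self-links and at least one link. Unit $i$ has neighbor set $N_i$, degree $\gamma_i\equiv|N_i|$ and outcome $Y_i$. The treatments $D_i$ are independent Bernoulli$(p)$ variables.

The fraction of treated neighbors, $\bar D_i\equiv\gamma_i^{-1}\sum_{j\in N_i}D_j$, does not exist when $i$ is isolated. To keep such units in the sample, a researcher imputes a value $c\in[0,1]$ and runs
\begin{equation}
Y_i=Q_i'\alpha+\eta_dD_i+\eta\bar D_i^c+u_i,\qquad
\bar D_i^c\equiv\begin{cases}\bar D_i&\text{if }\gamma_i>0,\\ c&\text{if }\gamma_i=0,\end{cases}
\tag{$\bar D^c$-regression}
\end{equation}
where the controls $Q_i$ include an intercept. The usual choice is $c=0$.

For $c=0$ and no control besides the intercept, Theorem 4 of \citet{kim} splits the population coefficient $\eta$ into a weighted average of spillover effects and a bias. That theorem assumes that only direct neighbors matter and that they are exchangeable, that own and neighbors' treatments do not interact, and that spillovers are linear in the number of treated neighbors. It does not say on which networks the OLS estimator is close to $\eta$. Kim also argues, without a formal result, that adding the degree as a control is no cure.

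The aim of this paper is to free the theorem from these restrictions and to settle the question of degree controls. There are three main findings.

First, the OLS estimator equals a multiple of a convex average of unit-level spillover effects, plus a comparison of outcome levels, plus an error that we bound in finite samples (Theorem~\ref{t2}). The bound holds on every network, for every form of interference, and with up to $N/2$ controls. It scales with a single number $L$, which measures the size of outcomes and of their responses to treatment. It is sharp in order when the controls are group dummies or the intercept alone.

Second, we characterize when the estimator is consistent for that convex average over all outcomes with bounded $L$ (Theorem~\ref{t3}). Suppose that the mean degree and the number of controls are bounded, and that a non-vanishing share of units has neighbors. Then two conditions are jointly necessary and sufficient. The largest degree must be $o(N)$, and, unless $c=p$, the controls must approximate the isolation indicator in mean square.

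Third, for independently drawn degrees, we find the order that a polynomial in degree needs when $c\ne p$ (Theorem~\ref{t4}). If the degree distribution has infinite support and $\E e^{\epsilon\sqrt\gamma}<\infty$ for some $\epsilon>0$, the order must diverge, but any rate will do. For regular heavier tails with a finite mean, it must outgrow the largest $h$ such that at least $h$ units are expected to have degree at least $h^2$. For a power law with exponent $\tau>2$, this threshold has order $N^{1/(2\tau-1)}$.

Several ingredients are known. \citet{bh23} show that recentering an exposure, or controlling for its expectation, removes this kind of omitted variable bias, and \citet{bh24} show that the resulting weights are convex. \citet{blandhol} show that rich controls are necessary for a causal interpretation of instrumental variable estimands. Under unrestricted interference and independent assignment, \citet{hu} and \citet{leung} represent estimands as averages of unit-level effects. Our population identity (Theorem~\ref{t1}) is a short consequence of these ideas. The contribution lies in Theorems~\ref{t2}--\ref{t4}.\footnote{The closest analyses of the OLS estimator are \citet{ss}, where potential outcomes are linear in an exposure of fixed dimension that the researcher may misspecify, and \citet{gao}, who studies a linear model on random graphs. \citet{py} treat a model with one local and one global spillover channel. Effects evaluated at the realized assignment, which we also use, appear in \citet{sah} for own treatment.}

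Section 2 describes the omitted variable. Section 3 states the results, Section 4 works out examples, and Section 5 concludes. Proofs are in the appendix.

\section{Omitted variable bias with imputation and controls}
Let $W_{ij}=1/\gamma_i$ if $j\in N_i$ and $W_{ij}=0$ otherwise. Write $\sigma^2\equiv p(1-p)$, $Z_i\equiv D_i-p$ and $\iota_i\equiv1\{\gamma_i>0\}$. There are $n_1$ connected and $n_0$ isolated units. The vector $X$ with entries $\bar D_i^c$ satisfies
\[
X=\mu+WZ,\qquad \mu\equiv c\one+(p-c)\iota .
\]
Only $WZ$ comes from the experiment. The mean $\mu$ records who is isolated.

Let $P$ be the orthogonal projection onto the span of the controls, let $k$ be its rank, and put $M\equiv I-P$. The omitted variable is the part of $\mu$ that the controls leave unexplained:
\begin{equation}\label{r}
r\equiv M\mu=(p-c)M\iota,\qquad \|r\|^2=(p-c)^2N\rho,\qquad \rho\equiv\|M\iota\|^2/N .
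\end{equation}
Here $\|\cdot\|$ is the Euclidean norm, so $\rho$ is the mean squared residual from regressing the isolation indicator on the controls. We have $r=0$ exactly when $c=p$ or the controls span that indicator.

The results are expressed through the following quantities:
\[
H\equiv\sum_{i:\gamma_i>0}\frac1{\gamma_i},\qquad V\equiv\sigma^2H+\|r\|^2,\qquad R\equiv\sum_{i}\|\tilde w_i\|,
\]
\[
\omega\equiv\frac{\|r\|^2}{V},\qquad b\equiv\frac{\sum_i|r_i|}{V},\qquad \kappa\equiv\frac RV,
\]
where $\tilde w_i'$ is row $i$ of $PW$. All can be computed before the experiment. The share $\omega$ measures non-experimental variation in the regressor. We shall see that $b$ governs the bias and $\kappa$ the estimation error. With the intercept alone, $R=\|W'\one\|$.

\section{What does the spillover coefficient estimate?}
Let $Y_i(\mathbf d)$ be the possibly random potential outcome under $\mathbf d\in\{0,1\}^N$, and let $Y_i=Y_i(\mathbf D)$. Nothing ties $Y_i(\cdot)$ to $G$. In particular, $G$ may be mismeasured, and a unit recorded as isolated may receive spillovers. Finite-sample statements are conditional on the network and the controls.

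\begin{assumption}[Design]\label{a1}
Given the network and the controls, the $D_i$ are independent Bernoulli$(p)$ variables, jointly independent of the potential outcomes, which have finite second moments. The controls span $\one$ and have rank $k\le N/2$. The values $p\in(0,1)$ and $c\in[0,1]$ do not vary with $N$.
\end{assumption}

For a function $f$ on $\{0,1\}^N$, let $\partial_jf$ be its value at $d_j=1$ minus its value at $d_j=0$. The effect of $j$'s treatment on $i$, with all other treatments as assigned, is $\lambda_{ij}\equiv\partial_jY_i(\mathbf D)$. Our causal target is
\[
\beta\equiv\sum_{i:\gamma_i>0}\frac{1/\gamma_i}{H}\sum_{j\in N_i}\lambda_{ij}=\frac1H\sum_{i,j}W_{ij}\lambda_{ij}.
\]
It is a convex average, over connected units, of the summed effects of their neighbors. The inverse-degree weights are those that \citet{kim} finds when isolated nodes are excluded. Define also
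\begin{equation}\label{decomp}
\eta^\circ\equiv(1-\omega)\beta+\frac{r'Y}{V}=\frac{\sigma^2H\beta+r'Y}{V}.
\end{equation}

\begin{theorem}[The population coefficient]\label{t1}
Under Assumption~\ref{a1}, the coefficients that minimize $\sum_i\E u_i^2$ in the $\bar D^c$-regression are
\[
\eta_d=\frac1N\sum_i\E\lambda_{ii},\qquad \eta=\E\eta^\circ .
\]
Over outcomes in $[-1,1]$ that no treatment affects, the maximum of $|\eta|$ is $b$.
\end{theorem}

To compare with \citet{kim}, take $c=0$, the intercept alone, and $n_0>0$. Let $\bar Y_1$ and $\bar Y_0$ be the mean outcomes of connected and isolated units. Then \eqref{decomp} reads
\begin{equation}\label{zero}
\eta^\circ=(1-\omega)\beta+\omega\,\frac{\bar Y_1-\bar Y_0}{p},\qquad
\omega=\frac{p\,n_0/N}{p\,n_0/N+(1-p)H/n_1}.
\end{equation}
Under Kim's shape restrictions, and in Kim's notation applied to a uniformly drawn unit,
\[
\E(\bar Y_1-\bar Y_0)=\Delta\theta^{00}+p\Delta\mu^{de}+p\,\E\{\gamma_i\lambda^{se}(\gamma_i)\mid\gamma_i>0\}.
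\]
The first two terms, multiplied by $\omega/p$, are the bias in Kim's Theorem 4. The rest of $\E\eta^\circ$ is the weighted average in that theorem.

A population coefficient need not describe what one experiment on one network delivers. We therefore turn to the OLS estimator $\hat\eta$, which we set to zero if $X$ lies in the span of the other regressors. Define
\[
L^2\equiv\max_i\Big\{\E Y_i^2+\sum_{j=1}^N\E\lambda_{ij}^2\Big\}.
\]
This is always finite. It stays bounded when outcomes are uniformly bounded and uniformly Lipschitz functions of own treatment, the treated fraction of true neighbors, and the treated fraction of the population. It also stays bounded in linear-in-means models with fixed coefficients, an endogenous effect below one in absolute value, and errors with bounded second moments. In both cases every outcome may depend on every treatment.

\begin{theorem}[The OLS estimator]\label{t2}
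Let Assumption~\ref{a1} hold.
\begin{enumerate}
\item[(i)] For every $\epsilon\in(0,1]$,
\[
\Pr\big\{|\hat\eta-\eta^\circ|>\epsilon\,(L+|\eta^\circ|)\big\}\le\frac{33\,\kappa}{\sigma^2\epsilon}.
\]
\item[(ii)] Suppose the controls are the dummies of a partition of the units, possibly with a single group. Then there are potential outcomes with $L\le1$ such that $\hat\eta=0$ and $\eta^\circ=\sigma^2\kappa/2$ under every assignment.
\end{enumerate}
\end{theorem}

Thus the decomposition \eqref{decomp} describes the realized estimate whenever $\kappa$ is small. For dummy controls, part (ii) shows that the order of the error cannot be improved on any such network.

Now let $N\to\infty$. Call the regression \emph{consistent} if $(\hat\eta-\beta)/(1+|\beta|)\to0$ in probability for every sequence of potential outcomes with $L\le1$. By scaling, any fixed bound on $L$ gives the same notion. Call a sequence of networks \emph{sparse} if the mean degree is bounded and $n_1/N$ is bounded away from zero. On sparse networks $\E|\beta|=O(L)$, so consistency simply means $\hat\eta-\beta\to0$ in probability. Write $\gamma_{\max}\equiv\max_i\gamma_i$.

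\begin{theorem}[When imputation is harmless]\label{t3}
Let Assumption~\ref{a1} hold along a sequence of networks.
\begin{enumerate}
\item[(i)] If $\kappa\to0$, the following are equivalent: (a) the regression is consistent; (b) $\hat\eta\to0$ in probability for all outcomes in $[-1,1]$ that no treatment affects; (c) $b\to0$.
\item[(ii)] If the controls are the dummies of a partition, the regression is consistent if and only if $\kappa\to0$ and $b\to0$.
\item[(iii)] If the networks are sparse and $k$ is bounded, the regression is consistent if and only if
\[
\gamma_{\max}=o(N)\qquad\text{and}\qquad(p-c)^2\rho\to0 .
\]
In this setting, $\gamma_{\max}=o(N)$ alone implies $\hat\eta-\eta^\circ=O_p\big(L\sqrt{\gamma_{\max}/N}\big)$, where $L$ may grow with $N$.
\end{enumerate}
\end{theorem}

In the setting of \eqref{zero} we have $b=2\omega/p$. Hence $b\to0$ exactly when the share of isolated nodes, multiplied by the harmonic mean degree $n_1/H$ of the others, tends to zero. If degrees grow, even a vanishing share of isolated nodes can dominate the estimate.

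We next ask whether degree controls can drive $\rho$ to zero. Take $Q_i=(1,\gamma_i,\dots,\gamma_i^{K})'$ with a nonrandom order $K=K_N$.

\begin{assumption}[Degrees]\label{a2}
The degrees $\gamma_1,\dots,\gamma_{N-1}$ are independent copies of a variable $\gamma$ with fixed probabilities $\nu_g\equiv\Pr(\gamma=g)$, infinite support, finite mean and $\nu_0>0$. The degree $\gamma_N\in\{0,1\}$ makes the sum even, and $G$ is any network with these degrees.\footnote{With probability tending to one such a network exists, by the Erd\H{o}s--Gallai criterion and the finite mean, and the rank condition in Assumption~\ref{a1} holds (Appendix~\ref{p4}). What is done on the remaining event does not affect the limits.}
\end{assumption}

Let $h_N$ be the largest integer $h\ge0$ such that $N\Pr(\gamma\ge h^2)\ge h$.

\begin{theorem}[Polynomial controls in degree]\label{t4}
Let Assumptions~\ref{a1} and \ref{a2} hold with these controls, and let $c\ne p$.
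\begin{enumerate}
\item[(i)] Suppose $\E e^{\epsilon\sqrt\gamma}<\infty$ for some $\epsilon>0$. The regression is consistent if and only if $K_N\to\infty$.
\item[(ii)] Suppose all $\nu_g$ are positive, $\log(1/\nu_g)=O(g^a)$ for some $a\in(0,1/2)$, and $g^2\nu_g$ is nonincreasing for large $g$. The regression is consistent if and only if $K_N/h_N\to\infty$.
\end{enumerate}
In either case, if the condition on $K_N$ fails, then $\hat\eta$ does not tend to zero in probability for the outcome $Y_i=1\{\gamma_i>0\}$, which no treatment affects.
\end{theorem}

This last outcome obeys Kim's shape restrictions, so the failure is not an artifact of allowing general interference. Kim's warning about the linear term holds for polynomials of every fixed order. Under the heavy tails of part (ii), it also holds for all orders up to any constant multiple of $h_N$.

The threshold balances two costs. A polynomial that equals one at zero needs an order of about $\sqrt t$ to be small at all degrees from $1$ to $t$. Each unit with a degree above $t$ can then be handled by one extra root. The two costs meet at $t\approx h_N^2$. The main work is to show that no other polynomial does better, although the observed degrees have random gaps and least squares gives the large ones very little weight.\footnote{The $\sqrt t$ law for uniform approximation on all of $\{0,\dots,t\}$ is the approximate degree of the OR function \citep{ns}. Bounding a polynomial between grid points through its derivative goes back to \citet{ez}. One factor in our proof is a fast decreasing polynomial in the sense of \citet{it}. The moment condition in part (i) is that of \citet{hardy} for the Stieltjes moment problem.}

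\section{Analytical demonstrations}
\paragraph{Poisson degrees} Let $\gamma$ be Poisson with mean $2$, and take $p=1/2$ and $c=0$. In the spirit of Design 2 of \citet{kim}, let $Y_i=1+\iota_i+D_i+\varepsilon_i$ with independent standard normal errors. There are no spillovers. The orthonormal polynomials $q_m$ of this distribution (the Charlier polynomials) satisfy $q_m(0)^2=2^m/m!$. For fixed $K$, the law of large numbers therefore gives
\[
\rho\to\rho_K\equiv\nu_0-\nu_0^2\sum_{m\le K}q_m(0)^2=\Pr(\gamma=0)\Pr(\gamma>K).
\]
Also $H/N\to\bar H\equiv\sum_{g\ge1}\nu_g/g\approx0.4986$ and $r'Y=pN\rho+O_p(\sqrt N)$. Since $\kappa\to0$ (Appendix~\ref{p4}), Theorem~\ref{t2} gives $\hat\eta\to2\rho_K/(\bar H+\rho_K)$ in probability. Table~\ref{tab} shows that a linear degree control leaves almost three quarters of the spurious effect.

\begin{table}[h]
\centering
\caption{Limits with Poisson degrees and no spillovers}\label{tab}
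\begin{tabular}{lcccccc}
\toprule
Order $K$&0&1&2&3&4&5\\
\midrule
$\rho_K$&0.117&0.080&0.044&0.019&0.007&0.002\\
Limit of $\hat\eta$&0.380&0.278&0.161&0.075&0.028&0.009\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Heavy tails} If $\nu_g\propto(1+g)^{-\tau}$ with $\tau>2$, then $\Pr(\gamma\ge h^2)\asymp h^{-2(\tau-1)}$, and so $h_N\asymp N^{1/(2\tau-1)}$. The family $\nu_g\propto\exp(-g^a)$ is covered completely by the two parts of Theorem~\ref{t4}. For $a\ge1/2$ any diverging order suffices. For $0<a<1/2$ the threshold is $h_N\sim(\log N)^{1/(2a)}$.

\paragraph{Why the target is random} Let $Y_i=D_1\bar D_i^c$. Then $L^2\le3$, and $\hat\eta=D_1$ whenever the regressors are not collinear. So no deterministic coefficient can describe the estimator over all outcomes with bounded $L$.

\paragraph{Why $L$ matters} Outcomes in $[-1,1]$ always have $L^2\le4N+1$. On sparse networks with bounded degrees and bounded $k$, Theorem~\ref{t3}(iii) gives $\hat\eta-\eta^\circ\to0$ as soon as $L^2=o(N)$. This condition cannot be relaxed to $L^2=O(N)$. Link the units in disjoint pairs $(i,i')$, use the intercept alone, and take $p=1/2$. Set $\chi=\prod_j(2D_j-1)$ and $Y_i=\chi\,(2D_{i'}-1)$. Then $Y_i$ does not depend on $D_{i'}$, so $\eta^\circ=\beta=0$. Yet $\hat\eta=2\chi=\pm2$ whenever the regressors are not collinear.

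\section{Concluding remarks}
The bias identified by \citet{kim} does not depend on the shape of spillovers. When $\kappa$ is small, the estimate from an imputed regression is close to a combination of an average spillover effect and a comparison of outcome levels. The second part disappears if one imputes $p$, adds an isolation dummy, or excludes the isolated nodes. Polynomials in degree are a poor substitute: with power-law degrees, the number of terms needed to replace that one dummy grows as a power of $N$.

Some questions remain. We have treated only Bernoulli assignment and have not constructed standard errors. The rate $\kappa$ is shown to be sharp only for dummy controls, and Theorem~\ref{t4} does not cover degree distributions with irregular heavy tails.

\appendix
\section{Proofs}
Functions of $\mathbf d$ are evaluated at $\mathbf D$. They may be random, provided that they are square integrable and jointly independent of $\mathbf D$. For a random variable $U$, write $\|U\|_2\equiv(\E U^2)^{1/2}$. Averaging over $D_j$ gives
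\begin{equation}\label{ibp}
\E(Z_jf)=\sigma^2\E(\partial_jf).
\end{equation}

\subsection{Proof for Theorem~\ref{t1}}
Give random $N$-vectors the inner product $\E(U'\tilde U)$. We have $\mathbf D=p\one+Z$ and $X=P\mu+(r+WZ)$. The span of the controls, the vector $Z$, and the vector $r+WZ$ are mutually orthogonal, because $\E Z=0$, $Pr=0$ and $\E(Z'WZ)=\sigma^2\operatorname{tr}W=0$. Also $\E\|r+WZ\|^2=V$, since $\sum_{i,j}W_{ij}^2=H$. By \eqref{ibp},
\[
\eta_d=\frac{\E(Z'Y)}{\sigma^2N}=\frac1N\sum_i\E\lambda_{ii},\qquad
\eta=\frac{\E\{(r+WZ)'Y\}}{V}=\frac{\E(r'Y+\sigma^2H\beta)}{V}.
\]
Without treatment effects, $\eta=r'\E Y/V$. Its largest absolute value over outcomes in $[-1,1]$ is $b$, attained at $Y_i=\operatorname{sign}(r_i)$. \qed

\subsection{Proof for Theorem~\ref{t2}}
For a scalar function define the norm $\|f\|_*^2\equiv\E f^2+\sum_l\E(\partial_lf)^2$. For a vector of functions, let $\|f\|_*^2\equiv\sum_j\|f_j\|_*^2$. Thus $L=\max_i\|Y_i\|_*$. The following lemma is a variant of the Skorokhod isometry for Bernoulli variables \citep{privault}; its Gaussian counterpart is the second-order Stein formula \citep{bz}.

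\begin{lemma}\label{stein}
For $f=(f_1,\dots,f_N)'$, we have $\big\|Z'f-\sigma^2\sum_j\partial_jf_j\big\|_2\le\|f\|_*$.
\end{lemma}
\begin{proof}
Let $f_j^0$ and $f_j^1$ be $f_j$ with $d_j$ set to $0$ and $1$. Put $\tilde f_j\equiv pf_j^0+(1-p)f_j^1$, which does not depend on $d_j$. Checking both values of $D_j$ shows that $Z_jf_j-\sigma^2\partial_jf_j=Z_j\tilde f_j$. For $j\ne l$, two applications of \eqref{ibp} give $\E(Z_jZ_l\tilde f_j\tilde f_l)=\sigma^4\E(\partial_l\tilde f_j\,\partial_j\tilde f_l)$. Using $2xy\le x^2+y^2$,
\[
\E\Big(\sum_jZ_j\tilde f_j\Big)^2\le\sigma^2\sum_j\E\tilde f_j^2+\sigma^4\sum_{j\ne l}\E(\partial_l\tilde f_j)^2 .
\]
Convexity and $\sigma^2\le\min(p,1-p)$ give $\sigma^2\E\tilde f_j^2\le(1-p)\E(f_j^0)^2+p\E(f_j^1)^2=\E f_j^2$. In the same way, $\sigma^2\E(\partial_l\tilde f_j)^2\le\E(\partial_lf_j)^2$.
\end{proof}

\subsubsection*{Preliminary bounds}
Let $s\equiv W'\one$. It vanishes on isolated nodes and its entries sum to $n_1$, so $\|s\|\ge\sqrt{n_1}$. Since $P\one=\one$, we have $s=\sum_i\tilde w_i$. Together with \eqref{r}, this gives
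\[
\|r\|\le\sqrt{n_1}\le\|s\|\le R.
\]
As $V\le5n_1/4$ and $N\ge2$, it follows that $\kappa\ge4/(5\sqrt N)\ge1/N$.

The triangle inequality gives $\|(W'Y)_j\|_*\le s_jL$ and $\|W'PY\|_*=\|\sum_i\tilde w_iY_i\|_*\le LR$. Hence
\begin{equation}\label{sob}
\|W'MY\|_*\le2LR .
\end{equation}
Let $\lambda_i\equiv(\lambda_{i1},\dots,\lambda_{iN})'$. Then $\sum_j\partial_j(W'MY)_j=H\beta-\sum_i\tilde w_i'\lambda_i$, and $\|\tilde w_i'\lambda_i\|_2\le L\|\tilde w_i\|$. Lemma~\ref{stein} with $f=W'MY$ now yields
\begin{equation}\label{key}
\|Z'W'MY-\sigma^2H\beta\|_2\le3LR .
\end{equation}
Both \eqref{sob} and \eqref{key} hold for arbitrary potential outcomes. We will also apply them with $Z$, $X$ and $\mu$ in the role of $Y$.

\subsubsection*{Partialling out own treatment}
The variable $\|MZ\|^2$ has mean $\sigma^2(N-k)\ge\sigma^2N/2$ and variance
\[
2\sigma^4\sum_{i\ne j}M_{ij}^2+\sigma^2(1-2p)^2\sum_iM_{ii}^2\le\sigma^2(N-k).
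\]
By Chebyshev's inequality, the event $\mathcal E\equiv\{\|MZ\|^2\ge\sigma^2N/4\}$ fails with probability at most $8/(\sigma^2N)\le8\kappa/\sigma^2$. On $\mathcal E$ define
\[
\mathcal A(Y)\equiv r'Y+Z'W'MY-\frac{(X'MZ)(Z'MY)}{\|MZ\|^2}.
\]
By the Frisch--Waugh--Lovell theorem, $\hat\eta=\mathcal A(Y)/\mathcal A(X)$ when $\mathcal A(X)>0$.

The outcome $Z$ has $\beta=0$ and $L^2\le5/4$. So \eqref{key} gives
\[
\|X'MZ\|_2\le\sigma\|r\|+\|Z'W'MZ\|_2\le4R.
\]
On $\mathcal E$, the last term of $\mathcal A(Y)$ is at most $2|X'MZ|\,\|Y\|/(\sigma\sqrt N)$ in absolute value. This bound has expectation at most $8LR/\sigma$, because $\E\|Y\|^2\le NL^2$. Combining it with \eqref{key} and $\sigma\le1/2$,
\begin{equation}\label{num}
\E\{1_{\mathcal E}\,|\mathcal A(Y)-V\eta^\circ|\}\le10LR/\sigma .
\end{equation}
The outcome $X$ has $L^2\le2$, $\beta=1$ and $V\eta^\circ=V+r'WZ$. The outcome $\mu$ has $L\le1$, so \eqref{sob} gives $\|r'WZ\|_2=\sigma\|W'M\mu\|\le R$. Therefore \eqref{num} implies
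\begin{equation}\label{den}
\E\{1_{\mathcal E}\,|\mathcal A(X)-V|\}\le15R/\sigma .
\end{equation}

\subsubsection*{Part (i)}
The case $L=0$ is trivial. Otherwise apply Markov's inequality to \eqref{num} and \eqref{den}. Outside an event of probability at most $8\kappa/\sigma^2+50\kappa/(\sigma\epsilon)\le33\kappa/(\sigma^2\epsilon)$, the event $\mathcal E$ holds, $|\mathcal A(Y)-V\eta^\circ|\le\epsilon LV/2$, and $|\mathcal A(X)-V|\le\epsilon V/2$. Then $\mathcal A(X)\ge V/2$ and
\[
|\hat\eta-\eta^\circ|=\frac{|\mathcal A(Y)-V\eta^\circ-\eta^\circ\{\mathcal A(X)-V\}|}{\mathcal A(X)}\le\epsilon(L+|\eta^\circ|).
\]

\subsubsection*{Part (ii)}
For each group $S$, let $s_S'$ be the sum of the rows of $W$ indexed by $S$. Then $\tilde w_i=s_S/|S|$ for $i\in S$, so $R=\sum_S\|s_S\|$. For $i\in S$ set
\begin{equation}\label{bad}
Y_i(\mathbf d)=\frac{s_S'(\mathbf d-p\one)}{2\|s_S\|},
\end{equation}
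or $Y_i(\mathbf d)=0$ if $s_S=0$. Then $L^2\le(\sigma^2+1)/4\le1$ and $H\beta=R/2$. The vector $Y$ always lies in the span of the controls, so $\hat\eta=0$ and $r'Y=0$. Thus $\eta^\circ=\sigma^2\kappa/2$. \qed

\subsection{Proof for Theorem~\ref{t3}}
\subsubsection*{Part (i)}
Statement (a) implies (b), because $\beta=0$ without treatment effects.

Assume (b) and take $Y_i=\operatorname{sign}(r_i)$, so that $\eta^\circ=b$. Theorem~\ref{t2} gives $(\hat\eta-b)/(1+b)\to0$ in probability. Hence $b/(1+b)\to0$, which is (c).

Assume (c) and $L\le1$. Since $\|r\|^2=r'\mu$ and $0\le\mu_i\le1$, we have
\begin{equation}\label{l1}
\|r\|^2\le\sum_i|r_i|\le\sqrt N\,\|r\| .
\end{equation}
In particular $\omega\le b$. Also $\E|r'Y|/V\le b$. So $\eta^\circ-\beta=r'Y/V-\omega\beta$ is $o_p(1)(1+|\beta|)$, and Theorem~\ref{t2} gives (a).

This argument also applies to random networks, with the limits of $\kappa$ and $b$ taken in probability. It suffices to use the same bounds conditionally on the network and then apply bounded convergence.

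\subsubsection*{Part (ii)}
The outcomes \eqref{bad} have $\hat\eta=0$ and $\beta=R/(2H)\ge\sigma^2\kappa/2$. So consistency forces $\kappa\to0$, and the claim follows from part (i).

\subsubsection*{Part (iii)}
We first show that, on any network and for any $t\ge0$,
\begin{equation}\label{Rb}
R^2\le N\|PW\|_F^2\le N\Big(kt+\sum_{j:\gamma_j>t}\gamma_j\Big),
\end{equation}
where $\|\cdot\|_F$ is the Frobenius norm. The first inequality is Cauchy--Schwarz. The columns of $W$ with $\gamma_j\le t$ form a nonnegative matrix with row sums at most $1$ and column sums at most $t$. Its squared operator norm is thus at most $t$, and these columns contribute at most $kt$. Any other column $j$ has squared norm at most $\gamma_j$. This proves \eqref{Rb}.

On sparse networks $H\ge n_1^2/\sum_i\gamma_i$, so $H\asymp V\asymp N$. Since $\E|H\beta|\le NL$ and $\E|r'Y|\le NL$, both $\E|\beta|$ and $\E|\eta^\circ|$ are $O(L)$. Taking $t=\gamma_{\max}$ in \eqref{Rb} gives $\kappa=O(\sqrt{\gamma_{\max}/N})$, and the stated error rate follows from Theorem~\ref{t2}. By \eqref{r} and \eqref{l1}, $b\to0$ if and only if $(p-c)^2\rho\to0$.

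In view of part (i), it remains to show that consistency forces $\gamma_{\max}=o(N)$. Use \eqref{bad} with a single group. Then $Y$ is a multiple of $\one$, so $\hat\eta=0$ whatever the other controls are. By Cauchy--Schwarz, $s_j=\sum_{i\in N_j}1/\gamma_i\ge\gamma_j^2/\sum_i\gamma_i$. Hence
\[
\beta=\frac{\|s\|}{2H}\ge\frac{\gamma_{\max}^2}{2N\sum_i\gamma_i},
\]
and consistency requires this to tend to zero. \qed

\subsection{Proof for Theorem~\ref{t4}}\label{p4}
Limits of random quantities are in probability. Write $h=h_N$. Since the support is infinite, $h\to\infty$.

\subsubsection*{Reduction to polynomial approximation}
The rank $k$ is at most the number of distinct degrees. Thus $k(k-1)/2\le\sum_i\gamma_i=O_p(N)$, so $k=O_p(\sqrt N)$ for any $K_N$. By the law of large numbers $H/N$ has a positive limit, and $V\le5N/4$. Now use \eqref{Rb} with $t=N^{1/4}$. Since $\E(\gamma1\{\gamma>t\})\to0$, we get $R=o_p(N)$, and hence $\kappa\to0$.

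By Theorem~\ref{t3}(i), \eqref{r} and \eqref{l1}, consistency is therefore equivalent to
\[
\rho=\min_{\deg q\le K}\frac1N\sum_i\big(1\{\gamma_i=0\}-q(\gamma_i)\big)^2\to0 .
\]
For $Y=\iota$ we have $\eta^\circ=(p-c)N\rho/V$, which is bounded. So by Theorem~\ref{t2}, $\hat\eta\to0$ for this outcome if and only if $\rho\to0$. It remains to determine when $\rho\to0$.

\subsubsection*{Part (i)}
Suppose $K_N\le K_0$ along a subsequence. Fix $K_0+1$ positive support points. With probability tending to one, these points and $0$ all have sample frequency above some constant $\delta>0$. The minimizing $q$ then satisfies $|q|\le\sqrt{\rho/\delta}$ at the positive points, and $|1-q(0)|\le\sqrt{\rho/\delta}$. By Lagrange interpolation, $q(0)$ is a fixed linear combination of the values at the positive points. So $\rho$ stays away from zero.

Suppose instead that $K_N\to\infty$. By the law of large numbers, it suffices to show that $1\{\gamma=0\}$ lies in the mean-square closure of the polynomials in $\gamma$. Let $\xi(\gamma)$ be its residual after projection on that closure. The function
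\[
\Phi(z)\equiv\E\{\xi(\gamma)\cos(z\sqrt\gamma)\}
\]
is analytic for $|\operatorname{Im}z|<\epsilon/2$, where the integrand is dominated by the integrable variable $|\xi(\gamma)|e^{\epsilon\sqrt\gamma/2}$. Its Taylor coefficients at zero are multiples of $\E\{\xi(\gamma)\gamma^m\}=0$. Hence $\Phi\equiv0$. Averaging over $z\in[0,T]$ and letting $T\to\infty$ gives $\nu_0\xi(0)=0$ by dominated convergence. Thus $\E\xi(\gamma)^2=\E[\xi(\gamma)1\{\gamma=0\}]=0$.

\subsubsection*{Part (ii): sufficiency}
Given $t>0$ and an integer $m\ge0$, define $\phi_m$ by
\[
\phi_m(t\sin^2\theta)=\frac{\sin\{(2m+1)\theta\}}{(2m+1)\sin\theta}=\frac{1+2\sum_{l=1}^m\cos2l\theta}{2m+1}.
\]
This is a polynomial of degree $m$, and
\begin{equation}\label{phi}
\phi_m(0)=1,\qquad|\phi_m(x)|\le\min\Big\{1,\frac{\sqrt{t/x}}{2m+1}\Big\}\quad\text{for }0<x\le t .
\end{equation}
Let $K/h\to\infty$. Take $t=(h+1)^2$, $m=\lfloor K/2\rfloor$ and
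\[
q(x)=\phi_m(x)\prod_{i:\gamma_i\ge t}(1-x/\gamma_i).
\]
By the definition of $h$, the expected number of factors in the product is below $h+1$. So $\deg q\le K$ with probability tending to one. Further, $q(0)=1$, $q$ vanishes at every observed degree of at least $t$, and $|q|\le\sqrt t/K$ on $[1,t]$. On that event, $\rho\le(h+1)^2/K^2\to0$.

\subsubsection*{Part (ii): necessity}
Suppose that $K\le Ah$ along a subsequence, for an integer $A\ge1$. We work along it with $N$ large. Let $q$ attain the minimum defining $\rho$. We will multiply $q$ by a polynomial $\psi$ with $\psi(0)=1$, chosen so that the product is $O(\sqrt\rho)$ somewhere in each cell of a fine grid. The product is then $O(\sqrt\rho)$ at zero as well, which is impossible when $\rho$ is small.

\medskip\noindent\textit{Step 1: values of $q$.} Call $g$ \emph{sampled} if it occurs among $\gamma_1,\dots,\gamma_{N-1}$, and let $\hat\nu_g$ be its number of occurrences divided by $N$. If $g$ is sampled and $N\nu_g^2\le2$, then $\hat\nu_g\ge1/N\ge\nu_g^2/2$. If $N\nu_g^2>2$ and $N\ge4$, Chebyshev's inequality gives
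\[
\Pr(\hat\nu_g<\nu_g/2)\le\frac{16}{N\nu_g}\le8\nu_g .
\]
The sum of these probabilities over such $g$ tends to zero by dominated convergence. So, with probability tending to one, $0$ is sampled and $\hat\nu_g\ge\nu_g^2/2$ for every sampled $g$. On this event,
\begin{equation}\label{qv}
|1-q(0)|\le\frac{\sqrt{2\rho}}{\nu_0},\qquad|q(g)|\le\frac{\sqrt{2\rho}}{\nu_g}\quad\text{for all sampled }g\ge1 .
\end{equation}

\medskip\noindent\textit{Step 2: the grid.} The $\nu_g$ are positive and $g^2\nu_g$ is eventually nonincreasing. Hence there is a constant $B_0$ with $j^2\nu_j\le B_0g^2\nu_g$ whenever $1\le g\le j$. For $1\le g\le h^2$ this gives $h\le N\sum_{j\ge h^2}\nu_j\le2B_0Ng^2\nu_g/h^2$. With $B_1\equiv4B_0$,
\begin{equation}\label{mass}
(N-1)\nu_g\ge\frac{h^3}{B_1g^2}\qquad\text{for }1\le g\le h^2 .
\end{equation}
Fix $v\in(1,1/(2a))$. Then fix $\delta>0$, independent of $N$, such that
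\[
100A\delta\le1,\qquad\delta\sum_{j\ge1}j^{-v}\le0.01,\qquad900B_1(100A)^3\delta^2\le0.004 .
\]
Put $n\equiv100Ah$, and now let $t\equiv\delta^2n^2\le h^2$. Define the points $x_l\equiv t\sin^2\{l\pi/(2n)\}$ for $0\le l\le n$, and the cells $I_l\equiv(x_{l-1},x_l]$ for $1\le l\le n$. We have $\delta^2l^2\le x_l\le3\delta^2l^2$. For $1\le l\le0.99n$,
\[
x_l-x_{l-1}=t\,\sin\frac{(2l-1)\pi}{2n}\,\sin\frac{\pi}{2n}\ge t\cdot\frac{l}{50n}\cdot\frac1n=\frac{\delta^2l}{50}.
\]

\medskip\noindent\textit{Step 3: few cells are empty.} Let $l_0\equiv\lceil100/\delta^2\rceil$. For $l_0<l\le0.99n$, the cell $I_l$ has length at least $2$, and so contains at least $\delta^2l/100$ integers. By \eqref{mass},
\[
(N-1)\Pr(\gamma\in I_l)\ge\frac{\delta^2l}{100}\cdot\frac{h^3}{9B_1\delta^4l^4}=\frac{h^3}{900B_1\delta^2l^3}.
\]
Since $e^{-y}\le1/y$, the cell contains no sampled value with probability at most $900B_1\delta^2l^3/h^3$.

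Let $\mathcal S$ be the set of $l\in(l_0,n]$ for which $I_l$ contains no sampled value, and let $U\equiv\sum_{l\in\mathcal S}t/x_l$. Since $1\le t/x_l\le(n/l)^2$, we have $|\mathcal S|\le U$, and the indices above $0.99n$ contribute at most $0.011n$ to $U$. The expected contribution of the other indices is at most
\[
\sum_{l\le n}\frac{n^2}{l^2}\cdot\frac{900B_1\delta^2l^3}{h^3}\le900B_1\delta^2\frac{n^4}{h^3}\le0.004n .
\]
By Markov's inequality, $U\le0.02n$ with probability at least $1/2$. From now on assume that this and \eqref{qv} both hold, an event of probability at least $1/2-o(1)$.

\medskip\noindent\textit{Step 4: the multiplier.} Let $\psi\equiv\psi_0\psi_1\psi_2$, where
\[
\psi_0(x)\equiv\prod_{l=1}^{l_0}\Big(1-\frac x{x_l}\Big),\qquad
\psi_1(x)\equiv\Big(1-\frac xt\Big)^{\lceil U\rceil}\prod_{l\in\mathcal S}\Big(1-\frac x{x_l}\Big),\qquad
\psi_2(x)\equiv\prod_{j\ge1}\phi_{m_j}(x).
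\]
Here $m_j\equiv\lfloor\sqrt t\,j^{-v}\rfloor$, and $\phi_m$ is defined with the present $t$. The last product is finite because $\phi_0\equiv1$. Clearly $\psi(0)=1$. The degrees of the three factors are at most $l_0$, $2U+1\le0.04n+1$, and $\delta n\sum_jj^{-v}\le0.01n$.

Let $0<x\le t$. We bound the factors in turn.
\begin{itemize}
\item Since $x_l\ge\delta^2$ for $l\ge1$, we have $|\psi_0(x)|\le(1+x/\delta^2)^{l_0}$.
\item Since $|1-x/x_l|\le e^{x/x_l}$ and $0\le1-x/t\le e^{-x/t}$, we have $|\psi_1(x)|\le e^{-xU/t}e^{xU/t}=1$.
\item Since $2m_j+1\ge\sqrt t\,j^{-v}$, the bound \eqref{phi} gives $|\phi_{m_j}(x)|\le\min\{1,j^v/\sqrt x\}$. This is at most $1/e$ for all $j\le(\sqrt x/e)^{1/v}$. Hence $|\psi_2(x)|\le\exp\{1-(\sqrt x/e)^{1/v}\}$.
\end{itemize}
Recall that $1/(2v)>a$ and $\log(1/\nu_g)=O(g^a)$. So there is a constant $B_2$, depending on neither $N$ nor the sample, such that
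\begin{equation}\label{psi}
|\psi(g)|\le B_2\nu_g\qquad\text{for all integers }1\le g\le t .
\end{equation}

\medskip\noindent\textit{Step 5: conclusion.} Let $F\equiv q\psi$. As $K\le0.01n$, we have $\deg F\le0.06n+l_0+1\le n/10$ for large $N$. Every cell $I_l$ contains a point where $|F|\le B_2\sqrt{2\rho}$. Indeed, if $l\le l_0$ or $l\in\mathcal S$, then $F(x_l)=0$. Otherwise $I_l$ contains a sampled $g\ge1$, and \eqref{qv} and \eqref{psi} apply.

The function $\Theta(\theta)\equiv F(t\sin^2\theta)$ is a trigonometric polynomial of degree at most $n/5$. It attains its maximum modulus $\Theta^*$ on $[0,\pi/2]$. Bernstein's inequality bounds the derivative of a trigonometric polynomial by its degree times its maximum modulus, so $|\Theta'|\le n\Theta^*/5$. Each cell corresponds to a $\theta$-interval of length $\pi/(2n)$. Therefore
\[
\Theta^*\le B_2\sqrt{2\rho}+\frac{\pi}{10}\,\Theta^*,
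\]
and $|q(0)|=|\Theta(0)|\le2B_2\sqrt{2\rho}$. With \eqref{qv}, this gives
\[
1\le(2B_2+1/\nu_0)\sqrt{2\rho}.
\]
So along the subsequence, $\rho$ exceeds a positive constant with probability at least $1/2-o(1)$, and it does not tend to zero. \qed

\end{document}
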